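# Uniform asymptotic normality of estimators of the spectral measure on convex cones, beyond Donsker classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davydov and Liu proved that the group estimator of the spectral measure is asymptotically normal on one fixed set, with rate $N^{a-\varepsilon}$, where $a=\zeta/(1+2\zeta)$ and $\zeta\le1$ is a second-order exponent. We make this result uniform over classes of test functions, for all $\zeta>0$. If the shattering dimension of the class satisfies $\int_0^1v(t)^a\,dt<\infty$, a new estimator obeys a functional central limit theorem at every rate $o(N^a)$. This covers non-Donsker classes on which no choice of group size attains that rate. The integral condition is sharp, and the optimal exponent is found for every bounded class. In a Banach space, the mean of the spectral measure can be estimated at rate $N^a$ if and only if the space has stable type $(1+2\zeta)/(1+\zeta)$.

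**Résumé.** Nous démontrons un théorème limite central fonctionnel pour un estimateur de la mesure spectrale, sur des classes qui ne sont pas nécessairement de Donsker. L'exposant optimal de la vitesse est déterminé pour toute classe bornée de fonctions.

## 1 Introduction

Let $\xi$ be a random element of a normed convex cone, with norm $R=\|\xi\|$ and direction $\Theta=\xi/R$ in the unit sphere $S$. Its distribution is regularly varying, with index $\alpha>0$ and spectral probability measure $\sigma$, if
$$\lim_{x\to\infty}\frac{x^\alpha}{L(x)}\,\mathbf P\{\Theta\in B,\ R>x\}=\sigma(B)\tag{1.1}$$
for a slowly varying $L$ and all Borel sets $B$ with $\sigma(\partial B)=0$. The role of this condition for stable laws on cones is described in [7].

The group method [8, 16] estimates $\sigma$ from independent copies $\xi_1,\dots,\xi_N$. One forms $n=[N/m]$ groups of size $m$, takes the direction $\theta_i$ of the element of largest norm in the $i$-th group, and puts
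$$\hat\sigma_N=\frac1n\sum_{i=1}^n\delta_{\theta_i}.$$
Davydov and Liu [6] (see also [14]) assume that, for some $\beta>\alpha$ and every $\sigma$-continuity set $B$,
$$\mathbf P\{\Theta\in B,\ R>x\}=\sigma(B)x^{-\alpha}+C_Bx^{-\beta}+o(x^{-\beta}).\tag{1.2}$$

**Theorem A** ([6], Theorem 4.3). *Assume (1.2), and let $\zeta=\min((\beta-\alpha)/\alpha,1)$ and $n=N^{2\zeta/(1+2\zeta)-\varepsilon}$. For each continuity set with $0<\sigma(B)<1$,*
$$\frac{\sqrt n\,(\hat\sigma_N(B)-\sigma(B))}{\big(\hat\sigma_N(B)(1-\hat\sigma_N(B))\big)^{1/2}}\Rightarrow\mathcal N(0,1).$$

The exponent is the one found by Hall and Welsh [11] for the tail index. Uniform results are known for estimators based on exceedances: functional limit theorems in [9, 10, 13], and concentration bounds over Vapnik–Chervonenkis classes in [4]. Several of these works also handle unknown margins, which we do not consider. All use one threshold, and their functional limit theorems concern classes on which a Donsker-type theorem holds. Minimax rates in the Wasserstein distance were obtained in [19] for linear factor models.

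We ask over which classes $\mathcal F$ of test functions a statement like Theorem A holds uniformly. Let $v(t)$ be the shattering dimension of $\mathcal F$ at scale $t$ (Definition 2.4), and put
$$d=\limsup_{t\to0}\frac{\log(1+v(t))}{\log(1/t)},\qquad r^*=\min\Big(\frac{2\zeta}{1+2\zeta},\frac2d\Big),\tag{1.3}$$
where now $\zeta=(\beta-\alpha)/\alpha$ is unrestricted. For every $r<r^*$ we construct an estimator satisfying a functional central limit theorem with $n\asymp N^r$. For $r>r^*$ no estimator converges at rate $N^{r/2}$.

The Donsker theory stops at $d=2$, but the rate of Theorem A persists up to $d=2+1/\zeta$. A new estimator is needed for this: if $v(t)\asymp t^{-d}$ with $d>2$, the risk of $\hat\sigma_N$ is at least of order $N^{-\zeta/(1+d\zeta)}$ for every $m$.

The estimator combines all dyadic group sizes, using large groups for the coarse features of a function and small groups for the fine ones. Its telescoping form is that of multilevel Monte Carlo methods [3], and the truncation of chaining increments is in the spirit of Ossiander [15]. Our integral condition is modelled on the theorem of Rudelson and Vershynin [17] that $\int_0^1v(t)^{1/2}dt<\infty$ implies the Donsker property.

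Section 2 fixes the assumptions. The rate of convergence is studied in Section 3 and asymptotic normality in Section 4. The proofs are collected in Section 5.

## 2 Preliminaries

We use normed cones in the sense of [7]. All we need is the polar decomposition $\xi=R\Theta$, with $0<R<\infty$ and $S$ a Polish space. We write $\mu(h)=\int h\,d\mu$, and $\|\mu\|=\sup_{|h|\le1}|\mu(h)|$ for the total variation norm.

Let $G(x)=\mathbf P\{R>x\}$ and $U=G(R)+W\,(G(R-)-G(R))$, where $W$ is independent of $\xi$ and uniform on $(0,1)$. Then $U$ is uniform. Ordering a sample by increasing $U$ means ordering it by decreasing norm, with ties broken at random.

**Definition 2.1.** For $\zeta>0$ and $A\ge1$, the class $\mathcal P(\zeta,A)$ consists of the regularly varying distributions such that
$$\big\|\mathbf P\{\Theta\in\cdot\mid U\le u\}-\sigma\big\|\le Au^\zeta,\qquad0<u\le1.\tag{2.1}$$

Although (1.2) concerns one set at a time, it implies this uniform bound. The argument is the one behind the Nikodym property of the algebra of Jordan measurable sets [18].

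**Proposition 2.2.** *Suppose that $\mathbf P\{\Theta\in B,R>x\}=\sigma(B)x^{-\alpha}+O(x^{-\beta})$ for every continuity set $B$, and that $\sigma$ has no atoms. Then (2.1) holds with $\zeta=(\beta-\alpha)/\alpha$ and some $A$. Atoms may be allowed if the relation holds for all Borel sets.*

**Lemma 2.3.** *Assume (2.1). Let $\theta_1,\dots,\theta_k$ be the directions of the maxima of $k$ disjoint groups of size $m$, and let $\Pi$ be the permutation ranking these maxima. Then*
$$\big\|\mathcal L(\theta_1,\dots,\theta_k,\Pi)-\sigma^{\otimes k}\otimes\mathrm{Unif}\big\|\le2A\,\Gamma(2+\zeta)\,k^2m^{-\zeta}.$$

**Remark 1.** Our upper bounds and limit theorems use (2.1) only on the $\sigma$-field generated by the test functions. For finitely many continuity sets, this follows from (1.2) whatever $\sigma$ is. In particular, the case $k=1$ of the lemma already removes the restriction $\zeta\le1$ from Theorem A.

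From now on $\mathcal F$ is a countable class of Borel functions $S\to[-1,1]$, and $\|T\|_{\mathcal F}=\sup_{f\in\mathcal F}|T(f)|$. In the examples, an uncountable class is replaced by a countable subclass defining the same norm on measures.

**Definition 2.4** (see [1]). Points $x_1,\dots,x_k$ are *$t$-shattered* if there are numbers $s_1,\dots,s_k$ with the following property: for each $e\in\{-1,1\}^k$, some $f\in\mathcal F$ satisfies $e_i(f(x_i)-s_i)\ge t$ for all $i$. The supremum of such $k$ is denoted by $v(t)$.

Using two functions with opposite sign patterns, one sees that
$$\|\mu\|_{\mathcal F}\ge t\|\mu\|\quad\text{if $\mu$ is carried by a $t$-shattered set.}\tag{2.2}$$

Throughout, $a=\zeta/(1+2\zeta)$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\zeta$ and $A$. We put
$$I(N)=1+\int_0^1(v(t)\wedge N)^a\,dt,\qquad\mathcal R_N=\inf_{T_N}\sup_{\mathcal P(\zeta,A)}\mathbf E\|T_N-\sigma\|_{\mathcal F},$$
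where the infimum is over all estimators, possibly randomised.

## 3 The rate of convergence of estimators

We first define a way of smoothing the functions of $\mathcal F$. Fix $N^*\in\{N,\infty\}$ with $I(N^*)<\infty$. A probability measure $\nu$ is called *admissible* if $N^*=\infty$, or if $\nu$ is carried by at most $N^*$ points.

Set $t_0=1$. For $i\ge1$ let $t_i=\sup\{t:v(t)\wedge N^*\ge2^i\}$, with $\sup\emptyset=0$. With $a_-=a/2$ and $a_+=a/2+1/4$, define
$$\rho_l=\sum_{i\ge0}t_i\min\{2^{a_-(i-l)},2^{a_+(i-l)}\},\qquad l\ge0.$$
Since $a_-<a<a_+<1/2$, we have
$$\rho_l\ge t_l,\qquad2^{-a_+}\le\frac{\rho_{l+1}}{\rho_l}\le2^{-a_-},\qquad\sum_l2^{al}\rho_l\le C\sum_i2^{ai}t_i\le CI(N^*).\tag{3.1}$$
Let $Q=8/a$, and write $\|\cdot\|_{q,\nu}$ for the norm of $L_q(\nu)$. The next lemma is an entropy bound of the type obtained in [17]. We give a direct proof based on [2].

**Lemma 3.1.** *There is $K=K(\zeta)$ such that, for all admissible $\nu$ and all $l\ge0$, the class $\mathcal F$ contains a $K\rho_l$-net for $\|\cdot\|_{Q,\nu}$ with at most $\exp(K2^l)$ elements.*

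To obtain a limit law, the nets must be selected in a way that depends continuously on $\nu$. For each $i\ge0$, list as $\mathcal E_{i,1},\mathcal E_{i,2},\dots$ the nonempty subsets of $\mathcal F$ with at most $\exp(K2^i)$ elements. Given $\nu$ and $f$, choose $f_i\in\mathcal F$ in two steps, independently for different $i$.

1. Choose the set $\mathcal E_{i,s}$ with probability $w^\nu_{i,s}$ proportional to
$$2^{-s}\Big(2K\rho_i-\sup_{h\in\mathcal F}\min_{g\in\mathcal E_{i,s}}\|h-g\|_{Q,\nu}\Big)_+.$$
2. In that set, choose $f_i=g$ with probability $q^\nu_{i,s}(f,g)$ proportional to $(3K\rho_i-\|f-g\|_{Q,\nu})_+$.

The first normalising constant is positive by Lemma 3.1, and the second is at least $K\rho_i$. Let $\mathbf M$ denote the average over these choices, and put $f_{-1}=0$. Define
$$\pi^\nu_lf=\sum_{i\ge-1}\mathbf M\,\varphi_{l,i}(f_{i+1}-f_i),\tag{3.2}$$
where $\varphi_{l,i}(y)=y$ for $i<l$, and
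$$\varphi_{l,i}(y)=y\,\mathbf 1\{|y|>\tau_{l,i}\},\qquad\tau_{l,i}=\rho_l2^{-a_-(i-l)/2},\qquad i\ge l.$$
A random linear functional $Z$ is called *$\nu$-subgaussian* if $\mathbf E e^{Z(h)}\le\exp(2\|h\|_{2,\nu}^2)$ for all $h$.

**Lemma 3.2.** *For admissible $\nu$, the series (3.2) converges absolutely in $L_2(\nu)$. Moreover,*
$$|f-\pi^\nu_lf|\le C\rho_l\quad\nu\text{-a.e.},\qquad\mathbf E\sup_f|Z(\pi_l^\nu f)|\le C2^{l/2}\rho_l$$
*for every $\nu$-subgaussian $Z$.*

We can now define the estimator. Let $m=2^J\le N$ and $n=[N/m]$. Split each of the $n$ groups in halves repeatedly. For $0\le j\le J$, let $\nu_j$ be the empirical measure of the directions of the maxima of the $n2^j$ subgroups of size $m2^{-j}$. Thus $\nu_0=\hat\sigma_N$, while $\nu_J$ uses all $nm$ directions. With $l_j=\lceil(1+2\zeta)j\rceil$, put
$$\tilde\sigma_N(f)=\nu_J(f)+\sum_{j=1}^J(\nu_{j-1}-\nu_j)\big(\pi^{\nu_j}_{l_j}f\big).\tag{3.3}$$
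Without the smoothing, this sum would collapse to $\hat\sigma_N(f)$.

**Theorem 3.3.** *For every distribution in $\mathcal P(\zeta,A)$,*
$$\mathbf E\|\tilde\sigma_N-\sigma\|_{\mathcal F}\le C\,(n^{-1/2}+m^{-\zeta})\,I(N^*).$$
*In particular, the choice $N^*=N$, $m\asymp N^{1/(1+2\zeta)}$ gives $\mathcal R_N\le CN^{-a}I(N)$.*

For the converse, let $\operatorname{osc}\mathcal F=\sup_{f,x,y}|f(x)-f(y)|$ and
$$\underline{\mathcal R}_N=N^{-a}\max\Big\{\operatorname{osc}\mathcal F,\ \sup_{t>0}t\,\big([v(t)/2]\wedge N\big)^a\Big\}.$$

**Theorem 3.4.**

*(i) $\mathcal R_N\ge c\,\underline{\mathcal R}_N$.*

*(ii) If $\gamma_N\underline{\mathcal R}_N$ is unbounded, then for any estimators $T_N$ there is a single distribution in $\mathcal P(\zeta,1)$ under which $\gamma_N\|T_N-\sigma\|_{\mathcal F}$ is not bounded in probability.*

*(iii) Let $S$ be infinite, and let $1\ge s_l\downarrow0$ with $\sum_l2^{al}s_l=\infty$. There is a class $\mathcal F$ such that $v(t)\le2^l$ for $t>s_l$, and $N^a\mathcal R_N\to\infty$.*

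For every class with $\operatorname{osc}\mathcal F>0$, the upper and lower bounds differ by a factor $O(\log N)$ at most. Part (iii) shows that no weaker restriction on the size of $v$ than $\int_0^1v^a<\infty$ guarantees the rate $N^{-a}$.

The two bounds have the same order in the usual cases. For indicators of a class of sets of Vapnik–Chervonenkis dimension $2\le V\le N$, they give $\mathcal R_N\asymp(V/N)^a$. If $v(t)\asymp t^{-d}$ with $d\ne1/a$, they give
$$\mathcal R_N\asymp N^{-\min(a,1/d)}.\tag{3.4}$$
For $d>2$, no single group size achieves (3.4).

**Proposition 3.5.** *If $v(t)\ge c_0t^{-d}$ for small $t$, there is $c'>0$ such that, for every group size $m\le N$,*
$$\sup_{\mathcal P(\zeta,A)}\mathbf E\|\hat\sigma_N-\sigma\|_{\mathcal F}\ge c'N^{-\zeta/(1+d\zeta)}.$$

## 4 The asymptotic normality of estimators

Passing from $\nu_j$ to $\nu_{j-1}$ amounts to playing $k_j=n2^{j-1}$ matches between neighbouring subgroups. Let $\theta'_{ij},\theta''_{ij}$ be the directions of the two maxima in the $i$-th match. Let $Y_{ij}=1$ if the first maximum is the larger, and $Y_{ij}=-1$ otherwise. With $\nabla_{ij}h=h(\theta'_{ij})-h(\theta''_{ij})$,
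$$(\nu_{j-1}-\nu_j)(h)=\frac1{2k_j}\sum_{i=1}^{k_j}Y_{ij}\nabla_{ij}h.\tag{4.1}$$
In place of the studentisation in Theorem A we use independent fair signs $e^*_{ij}$, independent of the data, and the process
$$\mathbb G_N^*(f)=\sum_{j=1}^J\frac{\sqrt n}{2k_j}\sum_{i=1}^{k_j}e_{ij}^*\nabla_{ij}\big(\pi_{l_j}^{\nu_j}f\big).$$
Let $\mathbb B_1,\mathbb B_2,\dots$ be independent centred Gaussian processes with $\mathbf E\,\mathbb B_j(h)\mathbb B_j(h')=\operatorname{Cov}_\sigma(h,h')$. Weak convergence in $\ell^\infty(\mathcal F)$ is understood in the usual sense of outer expectations.

**Theorem 4.1.** *Let the distribution of $\xi$ belong to $\mathcal P(\zeta,A)$, and suppose that*
$$\int_0^1v(t)^{\zeta/(1+2\zeta)}dt<\infty.$$
*Take $N^*=\infty$. If $n\to\infty$ and $n=o(N^{2\zeta/(1+2\zeta)})$, then*
$$\sqrt n\,(\tilde\sigma_N-\sigma)\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal F),\qquad\mathbb G(f)=\sum_{j\ge1}2^{-j/2}\,\mathbb B_j\big(\pi^\sigma_{l_j}f\big).$$
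*The process $\mathbb G$ is tight, centred and Gaussian, and $\operatorname{Var}\mathbb G(f)>0$ whenever $\operatorname{Var}_\sigma f>0$. The conditional law of $\mathbb G_N^*$ given the data converges weakly, in probability, to the law of $\mathbb G$.*

**Remark 2.** If $\mathbb G\ne0$, the distribution function of $\|\mathbb G\|_{\mathcal F}$ is continuous and strictly increasing on $[0,\infty)$ (see [5]). The conditional quantiles of $\|\mathbb G_N^*\|_{\mathcal F}$ therefore give confidence bands for all $\sigma(f)$, $f\in\mathcal F$, with asymptotically exact coverage.

**Remark 3.** Finitely many prescribed functions may be left unsmoothed in (3.3). For them $\tilde\sigma_N(f)=\hat\sigma_N(f)$, and the proof goes through with $\pi f=f$. The limit in Theorem A is then a marginal of $\mathbb G$.

**Corollary 4.2.** *Let $\operatorname{osc}\mathcal F>0$, and define $r^*$ by (1.3).*

*If $0<r<r^*$, there is an estimator $T_N$ and a sequence $n\asymp N^r$ such that $\sqrt n(T_N-\sigma)$ has a tight centred Gaussian limit in $\ell^\infty(\mathcal F)$ under every distribution in $\mathcal P(\zeta,A)$.*

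*If $r>r^*$, then for any estimators $T_N$ there is a distribution in $\mathcal P(\zeta,A)$ under which $N^{r/2}\|T_N-\sigma\|_{\mathcal F}$ is not bounded in probability.*

*Proof.* In the first case choose $\zeta'\le\zeta$ so that $a'=\zeta'/(1+2\zeta')$ satisfies $r<2a'<2/d$. Then $\int v^{a'}<\infty$ and $\mathcal P(\zeta,A)\subset\mathcal P(\zeta',A)$, so Theorem 4.1 applies with $\zeta'$.

In the second case we use Theorem 3.4(ii). If $r>2a$, then $N^{r/2}\underline{\mathcal R}_N\to\infty$. If $r>2/d$, choose $d'\in(2/r,d)$ and a sequence $t\to0$ along which $v(t)\ge t^{-d'}$. For $N=[t^{-d'}/2]$ we get $\underline{\mathcal R}_N\ge t\asymp N^{-1/d'}$, so $N^{r/2}\underline{\mathcal R}_N$ is again unbounded. ∎

**Remark 4.** Let $S$ be the sphere of $\mathbb R^{d+1}$, and $\mathcal F$ the class of 1-Lipschitz functions bounded by 1. Then $\|\cdot\|_{\mathcal F}$ is equivalent to the Wasserstein distance, and $v(t)\asymp t^{-d}$. Theorem 4.1 applies when $d<2+1/\zeta$, although for $d\ge2$ the class is not Donsker for the uniform measure. For $d=3$ and $\zeta=1/2$, the risk of $\tilde\sigma_N$ is of order $N^{-1/4}$, while that of $\hat\sigma_N$ is at least of order $N^{-1/5}$.

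For linear functionals on a Banach space, the borderline case can also be decided.

**Corollary 4.3.** *Let the cone be a separable Banach space $E$, and $\mathcal F$ the unit ball of its dual, so that $\|\mu\|_{\mathcal F}=\|\int\theta\,\mu(d\theta)\|_E$. Put $p=(1+2\zeta)/(1+\zeta)$.*

*If $E$ has stable type $p$, then $\mathcal R_N=O(N^{-a})$ and Theorem 4.1 applies. Otherwise $\mathcal R_N\ge cN^{-a}(\log N)^{1-2a}$ for large $N$.*

**Remark 5.** As in Theorem A, the construction uses a lower bound for $\zeta$. The estimator $\tilde\sigma_N$ need not be linear in $f$, and we make no claim about its computational cost.

## 5 Proofs

*Proof of Proposition 2.2.* For $x\ge1$ put
$$\Delta_x=x^\beta\big(\mathbf P\{\Theta\in\cdot\,,R>x\}-x^{-\alpha}\sigma\big).$$
We show that $\sup_x\|\Delta_x\|<\infty$. If the hypothesis holds for all Borel sets, this is Nikodym's boundedness theorem.

Suppose that $\sigma$ has no atoms. Call a continuity set $V$ *bad* if $\sup_x|\Delta_x|(V)=\infty$, and assume that $V_1=S$ is bad. Covering $S$ by small balls that are continuity sets, we can split it into finitely many continuity sets of arbitrarily small measure. Hence every bad set has bad subsets of arbitrarily small measure.

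Let $V_k$ be bad. The continuity sets form an algebra generating the Borel field, so there are $x_k$ and a continuity set $B\subset V_k$ with
$$|\Delta_{x_k}(B)|>k+\sup_x|\Delta_x(V_k)|.$$
Then also $|\Delta_{x_k}(V_k\setminus B)|>k$. One of $B$ and $V_k\setminus B$ is bad. Inside it choose a bad set $V_{k+1}$ with $\sigma(V_{k+1})<1/k$, and call the other one $B_k$.

The sets $B_k$ are disjoint. For every $k_0$, the boundary of any union of them lies in $\bigcup_{k<k_0}\partial B_k\cup\overline{V_{k_0}}$, so every such union is a continuity set. Nikodym's theorem, applied to the $\sigma$-algebra of these unions, contradicts $|\Delta_{x_k}(B_k)|>k$.

Now put $\Psi(u)=\mathbf P\{\Theta\in\cdot\,,U\le u\}-u\sigma$. We have shown that $\|\Psi(u)\|=O(u^{1+\zeta})$ at the points $u=G(x)$, and hence at $u=G(x-)$. Between these two points $\Psi$ is affine, and $G(x-)\sim G(x)$. This gives (2.1). ∎

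*Proof of Lemma 2.3.* The smallest value $V$ of $U$ in a group has density $w(u)=m(1-u)^{m-1}$. If $\theta$ is the corresponding direction, then
$$\mathbf P\{\theta\in\cdot\,,V\le y\}-\mathbf P\{V\le y\}\,\sigma=\int_0^yw\,d\Psi.$$
By (2.1) and integration by parts, the norm of this measure is at most
$$Aw(y)y^{1+\zeta}+A\int_0^y|w'(u)|u^{1+\zeta}du=A(1+\zeta)\int_0^yw(u)u^\zeta du\le A\,\Gamma(2+\zeta)\,m^{-\zeta}.$$
The last step uses $\mathbf P\{V>u\}\le e^{-mu}$.

Replace $\theta_1,\dots,\theta_k$, one at a time, by independent elements with law $\sigma$. Given the other groups, $\Pi$ is constant on each of $k$ intervals of values of $V_i$. Each replacement therefore changes the joint law by at most $2kA\Gamma(2+\zeta)m^{-\zeta}$. ∎

*Proof of Lemma 3.1.*

**Step 1** (the halving argument of [2]). Let $\mathcal H\subset\{-1,1,*\}^M$. Say that $\mathcal H$ shatters a set of indices if all $\pm1$ patterns occur on it. Suppose that shattered sets have at most $k$ elements, where $k\ge1$. We claim that there is a list of at most $\exp(Ck\log^2(2+M/k))$ sign vectors such that each $y\in\mathcal H$ agrees with one of them wherever $y_i\ne*$.

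Let $s(\mathcal H)$ be the number of shattered sets, with $s(\emptyset)=0$. Let $\mathcal H^\pm$ be the subfamilies with value $\pm1$ at a given index $i$. A set shattered by either subfamily avoids $i$. If it is shattered by both, its union with $\{i\}$ is shattered by $\mathcal H$. Hence $s(\mathcal H)\ge s(\mathcal H^+)+s(\mathcal H^-)$.

Given $y$, run through the indices and guess each time the sign whose subfamily has the larger $s$, breaking ties by a fixed rule. If $y_i$ is the opposite sign, correct the guess and pass to the subfamily with that sign. Each correction at least halves $s$, and the current family always contains $y$. The number of corrections is therefore at most
$$\log_2\sum_{i\le k}\binom Mi\le Ck\log(2+M/k).$$
The resulting vector is determined by the positions of the corrections. Counting these positions proves the claim.

**Step 2.** Take $M$ points, at most $N^*$ of them distinct. We show that, in the supremum norm on these points, $\mathcal F$ is covered by
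$$\exp\big(C2^l\log^2(2+M2^{-l})\big)\ \text{ balls of radius }2\rho_l.\tag{5.1}$$
Start from the ball with centre $0$ and radius $1$. Consider a ball with centre $h$ and radius $\delta>2\rho_l$. Encode each $f$ in it by $+1$ where $f\ge h+\delta/2$, by $-1$ where $f\le h-\delta/2$, and by $*$ elsewhere.

If $\rho_i<\delta/2\le\rho_{i-1}$, this family shatters no set of $2^i$ points, because $\rho_i\ge t_i$. For each sign vector $y$ given by Step 1, take the ball with centre $h+\delta y/4$ and radius $3\delta/4$. These balls cover the functions of the original ball.

Repeat until $\delta\le2\rho_l$. By (3.1), each $i\le l$ occurs at most twice. Summing $C2^i\log^2(2+M2^{-i})$ over $i\le l$ gives (5.1).

**Step 3.** Let $0<\eta\le1$. Suppose that $P\ge2$ functions of $\mathcal F$ satisfy $\nu\{|f-g|>4\rho_l\}>\eta$ pairwise. With positive probability, $M=\lceil2\eta^{-1}\log P\rceil$ independent points with law $\nu$ separate every pair by more than $4\rho_l$.

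By (5.1), $z=2^{-l}\log P$ then satisfies $z\le C\log^2(3+2z/\eta)$, so $z\le C\log^2(2/\eta)$. Taking a maximal family, we partition $\mathcal F$ into at most $\exp(C2^l\log^2(2/\eta))$ cells, in each of which $\nu\{|f-g|>8\rho_l\}\le2\eta$.

**Step 4.** For $0\le i\le l$, take this partition at level $i$ with $\eta=2^{-Q(l-i)}$, and form the common refinement. The logarithm of the number of cells is at most $C\sum_{i\le l}2^i(1+l-i)^2\le C2^l$. Since $|f-g|\le8\rho_0$, two functions in the same cell satisfy
$$\|f-g\|_{Q,\nu}^Q\le(8\rho_l)^Q+2\sum_{i=1}^l(8\rho_{i-1})^Q2^{-Q(l-i)}\le C\rho_l^Q,$$
by (3.1). Choose one function in each cell. ∎

*Proof of Lemma 3.2.* For $i=-1$ use the single set $\{0\}$, and put $\rho_{-1}=\rho_0$. Written out, (3.2) is
$$\pi_l^\nu f=\sum_{i,s,s'}w^\nu_{i,s}w^\nu_{i+1,s'}\,H^\nu_{l,i,s,s'}(f),\tag{5.2}$$
where
$$H^\nu_{l,i,s,s'}(f)=\sum_{g,g'}q^\nu_{i,s}(f,g)\,q^\nu_{i+1,s'}(f,g')\,\varphi_{l,i}(g'-g).$$
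This is a convex combination of at most $\exp(3K2^i)$ fixed functions $h=\varphi_{l,i}(g'-g)$.

Whenever such a function receives positive weight, $\|g'-g\|_{Q,\nu}\le C\rho_i$. For $i<l$ this gives $\|h\|_{2,\nu}\le C\rho_i$. For $i\ge l$ we have $\rho_i/\tau_{l,i}\le2^{-a_-(i-l)/2}$ and $a_-Q=4$, so
$$\|h\|_{2,\nu}^2\le C\tau_{l,i}^2\,(\rho_i/\tau_{l,i})^Q\le C\rho_l^2\,4^{-(i-l)}.$$
This proves absolute convergence. The subgaussian maximal inequality gives
$$\mathbf E\sup_f\big|Z\big(H^\nu_{l,i,s,s'}(f)\big)\big|\le C\beta_{l,i},\qquad\beta_{l,i}=\begin{cases}2^{i/2}\rho_i,&i<l,\\2^{l-i/2}\rho_l,&i\ge l.\end{cases}\tag{5.3}$$
By (3.1) and $a_+<1/2$, we have $\sum_i\beta_{l,i}\le C2^{l/2}\rho_l$.

Finally, $\mathbf Mf_i\to f$ in $L_2(\nu)$. Hence $|f-\pi_l^\nu f|\le\sum_{i\ge l}\tau_{l,i}\le C\rho_l$ almost everywhere. ∎

Apply Lemma 3.2 to the empirical measure of arbitrary points $x_1,\dots,x_k$, with $k\le N^*$. For independent fair signs $e_i$ and every $l$, we obtain
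$$\mathbf E\sup_f\Big|\sum_{i\le k}e_if(x_i)\Big|\le C\rho_l\big(k+2^{l/2}\sqrt k\big).\tag{5.4}$$

*Proof of Theorem 3.3.* Put $\mu_j=\mathbf E\nu_j$, $\hat\pi_j=\pi^{\nu_j}_{l_j}$ and $b_j=2^{j\zeta}\rho_{l_j}$. By (3.1), $\sum_jb_j\le CI(N^*)$. We have
$$\tilde\sigma_N-\sigma=(\mu_0-\sigma)+(\nu_J-\mu_J)+\sum_{j=1}^JD_j,\tag{5.5}$$
where
$$D_j(f)=(\nu_{j-1}-\nu_j)(\hat\pi_jf)-(\mu_{j-1}-\mu_j)(f).$$
Lemma 2.3 gives $\|\mu_0-\sigma\|\le Cm^{-\zeta}$. Symmetrisation and (5.4), with $l=l_J$, give
$$\mathbf E\|\nu_J-\mu_J\|_{\mathcal F}\le C\rho_{l_J}\big(1+2^{l_J/2}(nm)^{-1/2}\big)\le C(m^{-\zeta}+n^{-1/2})\,b_J.\tag{5.6}$$

Fix $j$, and drop it from $k_j$, $Y_{ij}$ and $\nabla_{ij}$. Let $\eta_i=\mathbf E(Y_i\mid\theta_i',\theta_i'')$. Under the product law of Lemma 2.3, $Y_i$ is a fair sign independent of the directions. Therefore
$$\mathbf E|\eta_i|=\mathbf E\,Y_i\operatorname{sign}\eta_i\le C2^{j\zeta}m^{-\zeta}.$$
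On an enlarged probability space, couple each $Y_i$ with a fair sign $e_i$ independent of $(\theta'_i,\theta''_i)$. We can do this so that the quadruples $(\theta_i',\theta_i'',Y_i,e_i)$ are i.i.d. and
$$p_j:=\mathbf P\{Y_i\ne e_i\}=\tfrac12\mathbf E|\eta_i|\le C2^{j\zeta}m^{-\zeta}.$$
By (4.1), $D_j=D_j^{(1)}+D_j^{(2)}+D_j^{(3)}$, where
$$\begin{aligned}
D_j^{(1)}(f)&=\frac1{2k}\sum_ie_i\nabla_i(\hat\pi_jf),\\
D_j^{(2)}(f)&=\frac1{2k}\sum_i(Y_i-e_i)\nabla_i(\hat\pi_jf-f),\\
D_j^{(3)}(f)&=\frac1{2k}\sum_i\big[(Y_i-e_i)\nabla_if-\mathbf E(Y_i-e_i)\nabla_if\big].
\end{aligned}$$

Conditionally on the directions in these matches, $\hat\pi_j$ is fixed and $h\mapsto k^{-1/2}\sum_ie_i\nabla_ih$ is $\nu_j$-subgaussian. Lemma 3.2 yields
$$\mathbf E\|D_j^{(1)}\|_{\mathcal F}\le Ck^{-1/2}2^{l_j/2}\rho_{l_j},\qquad\mathbf E\|D_j^{(2)}\|_{\mathcal F}\le Cp_j\rho_{l_j}.$$
For the third term, symmetrise and apply (5.4) to the indices with $Y_i\ne e_i$, whose mean number is $kp_j$. This gives
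$$\mathbf E\|D_j^{(3)}\|_{\mathcal F}\le C\rho_{l_j}\big(p_j+2^{l_j/2}(p_j/k)^{1/2}\big).$$
Since $k^{-1/2}2^{l_j/2}\le Cn^{-1/2}2^{j\zeta}$, we conclude that
$$\mathbf E\|D_j\|_{\mathcal F}\le C(n^{-1/2}+m^{-\zeta})\,b_j.\tag{5.7}$$
Summation completes the proof. ∎

*Proof of Theorem 4.1.* The assumption on $n$ means that $\sqrt n\,m^{-\zeta}\to0$. The functionals $\mathbb B_j$ are $\sigma$-subgaussian. By (5.2), (5.3) and $\sum b_j<\infty$, the series for $\mathbb G$ converges in mean in the norm $\|\cdot\|_{\mathcal F}$. It is a limit of finite-dimensional Gaussian processes, hence tight and Gaussian.

The variance of $\mathbb G(f)$ is $\sum_j2^{-j}\operatorname{Var}_\sigma(\pi_{l_j}^\sigma f)$. It is positive if $\operatorname{Var}_\sigma f>0$, because $\pi^\sigma_lf\to f$ in $L_2(\sigma)$.

**Step 1: reduction to finitely many levels.** After multiplication by $\sqrt n$, the first two terms of (5.5) tend to zero in mean, since $b_J\to0$. By (5.7), the terms with $j>j_0$ contribute at most $C\sum_{j>j_0}b_j$ for large $N$. For fixed $j$, the norms of $D_j^{(2)}$ and $D_j^{(3)}$ have mean $O(p_j)=o(n^{-1/2})$.

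It remains to treat, for fixed $j_0$, the process
$$\sum_{j\le j_0}Z_{N,j}(\hat\pi_jf),\qquad Z_{N,j}(h)=\frac{\sqrt n}{2k_j}\sum_ie_{ij}\nabla_{ij}h.$$

**Step 2: fixed functions.** For a fixed bounded $h$,
$$Z_{N,j}(h)=\sqrt n\,(\nu_{j-1}-\nu_j)(h)+o_{\mathbf P}(1).$$
The main term is a normalised sum of $n$ bounded i.i.d. variables, one for each group of size $m$. Its mean is $O(\sqrt n\,m^{-\zeta})$.

Within one such group, let $\bar h_j$ be the average of $h$ over the directions of the $2^j$ subgroup maxima. By Lemma 2.3, the $2^{j_0}$ directions at level $j_0$ are asymptotically i.i.d. with law $\sigma$, and independent of their ranking. The averages are taken over nested subsets determined by that ranking. Hence, for $i,j\le j_0$,
$$\operatorname{Cov}(\bar h_i,\bar h'_j)\to2^{-\max(i,j)}\operatorname{Cov}_\sigma(h,h').$$
The differences $\bar h_{j-1}-\bar h_j$ at distinct levels are thus asymptotically uncorrelated, and level $j$ has limiting covariance $2^{-j}\operatorname{Cov}_\sigma$. Lindeberg's theorem shows that the finite-dimensional distributions of $(Z_{N,j})_{j\le j_0}$ converge to those of $(2^{-j/2}\mathbb B_j)_{j\le j_0}$.

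**Step 3: convergence of the weights.** Fix $j$. By symmetrisation, the contraction principle and (5.4), for every $l$,
$$\mathbf E\sup_{f,g}\big|(\nu_j-\mu_j)(|f-g|^Q)\big|\le C\rho_l\big(1+2^{l/2}n^{-1/2}\big).$$
Also $\|\mu_j-\sigma\|\to0$. Hence $\|f-g\|_{Q,\nu_j}\to\|f-g\|_{Q,\sigma}$ in probability, uniformly in $f,g$.

The normalising constants of the weights have positive limits. It follows that $w_{i,s}^{\nu_j}\to w_{i,s}^\sigma$ in probability. When $w_{i,s}^\sigma>0$, it also follows that $q_{i,s}^{\nu_j}(f,g)\to q_{i,s}^\sigma(f,g)$ in probability, uniformly in $f$.

**Step 4: conclusion.** Expand each $\hat\pi_jf$ by (5.2). Given $\delta>0$, choose a finite set $\Lambda$ of indices $(j,i,s,s')$ with $j\le j_0$ and $w^\sigma_{i,s}w^\sigma_{i+1,s'}>0$ such that
$$\sum_{(j,i,s,s')\notin\Lambda,\ j\le j_0}2^{-j/2}\,w^\sigma_{i,s}w^\sigma_{i+1,s'}\,\beta_{l_j,i}<\delta.$$
The corresponding sum over all indices does not depend on the weights, since they are probabilities. By Step 3, the displayed sum with $\nu_j$ in place of $\sigma$ therefore converges in mean to the same value.

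By (5.3), the terms outside $\Lambda$ have expected norm at most $C\delta+o(1)$, both for our process and for its proposed limit. The terms in $\Lambda$ involve finitely many fixed bounded functions, with coefficients converging uniformly in $f$. They converge in $\ell^\infty(\mathcal F)$ by Step 2. Letting $\delta\to0$ and then $j_0\to\infty$ proves the first assertion.

For $\mathbb G_N^*$, the bound (5.3) holds conditionally on all the data, so the same approximations apply. The levels are conditionally independent. By the law of large numbers and Lemma 2.3, their conditional covariances satisfy
$$\frac n{4k_j^2}\sum_i\nabla_{ij}h\,\nabla_{ij}h'\to2^{-j}\operatorname{Cov}_\sigma(h,h')$$
in probability. The conditional Lindeberg theorem now replaces Step 2. ∎

The lower bounds rest on the following form of Assouad's argument.

**Lemma 5.1.** *Let $\nu$ be a probability measure on $S$. Consider finitely many functions $\psi_i$ with $\nu(\psi_i)=0$, and numbers $\lambda_i>0$, $u_i\in(0,1]$, such that*
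$$\sum_i\lambda_i|\psi_i|\le\frac12,\qquad\sum_{i:\,u_i<u}\lambda_i\|\psi_i\|_{1,\nu}\le u^\zeta\ \ (0<u\le1),\qquad Nu_i\lambda_i^2\|\psi_i\|_{2,\nu}^2\le\frac1{16}.$$
*For sign vectors $e$, put $\sigma_e=(1+\sum_ie_i\lambda_i\psi_i)\nu$. Suppose that $\|\sigma_e-\sigma_{e'}\|_{\mathcal F}\ge\sum_i\omega_i\mathbf 1\{e_i\ne e_i'\}$ with $\omega_i\ge0$, and let $\Omega=\sum_i\omega_i$. Then for any estimator $T_N$ there is a distribution in $\mathcal P(\zeta,1)$, with $R=U^{-1/\alpha}$, for which*
$$\mathbf P\{\|T_N-\sigma\|_{\mathcal F}\ge\Omega/16\}\ge1/7.$$

*Proof.* Given $U=u$, let $\Theta$ have $\nu$-density $1+\sum_ie_i\lambda_i\psi_i\mathbf 1\{u\le u_i\}$. The spectral measure is $\sigma_e$, and the second condition gives (2.1) with $A=1$.

If $e$ and $e'$ differ only at $i$, the Kullback–Leibler divergence between the two samples is at most $8Nu_i\lambda_i^2\|\psi_i\|^2_{2,\nu}\le1/2$. By Pinsker's inequality, when $e$ is uniform, any guess of $e_i$ is wrong with probability at least $1/4$.

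Let $\hat e$ minimise $\|T_N-\sigma_{\hat e}\|_{\mathcal F}$, and put $H=\sum_i\omega_i\mathbf 1\{\hat e_i\ne e_i\}$. Then $\mathbf EH\ge\Omega/4$ and $H\le\Omega$, so $\mathbf P\{H\ge\Omega/8\}\ge1/7$. Finally, $H\le2\|T_N-\sigma_e\|_{\mathcal F}$. ∎

Below, $\kappa$ is a sufficiently small positive constant depending on $\zeta$.

*Proof of Theorem 3.4.* (i) Let $1\le k\le N$, and let $\nu$ be uniform on a $t$-shattered set $\{x_1,y_1,\dots,x_k,y_k\}$. Take
$$\psi_i=\mathbf 1_{\{x_i\}}-\mathbf 1_{\{y_i\}},\qquad u_i=(k/N)^{1/(1+2\zeta)},\qquad\lambda_i=\kappa(k/N)^a.$$
The conditions of Lemma 5.1 hold. By (2.2) we may take $\omega_i=2t\lambda_i/k$, so $\Omega=2\kappa t(k/N)^a$. The same construction with $k=1$ and any two points gives $\Omega=\kappa N^{-a}\sup_f|f(x_1)-f(y_1)|$.

(ii) Let $\mathcal P_0$ be the set of distributions in $\mathcal P(\zeta,1)$ with $R=U^{-1/\alpha}$. For $P,P'\in\mathcal P_0$ and $0<u\le1$,
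$$\|\sigma_P-\sigma_{P'}\|\le2u^\zeta+\|P-P'\|/u.$$
Thus $\mathcal P_0$ is convex and complete in total variation, and $P\mapsto\sigma_P$ is affine and uniformly continuous.

Suppose that the assertion fails. Then $\mathcal P_0$ is the union, over integers $M$, of the closed sets
$$\big\{P:\ \mathbf P\{\gamma_N\|T_N-\sigma_P\|_{\mathcal F}>M\}\le1/8\ \text{ for all }N\ge M\big\}.$$
By Baire's theorem, one of them contains $(1-\delta)P_0+\delta\mathcal P_0$ for some $P_0$ and some $\delta>0$.

A sample from $P$ can be turned into a sample from $(1-\delta)P_0+\delta P$ by random replacement. Computed on this new sample, $\delta^{-1}(T_N-(1-\delta)\sigma_{P_0})$ estimates $\sigma_P$ within $M/(\delta\gamma_N)$ with probability at least $7/8$, for every $P\in\mathcal P_0$. When $\gamma_N\underline{\mathcal R}_N$ is large, this contradicts Lemma 5.1 applied as in (i).

(iii) Identify a countable subset of $S$ with the dyadic rationals of $[0,1)$. Let $\psi_{l,i}$, $l\ge0$, $1\le i\le2^l$, be the Haar functions on this set, with values in $\{0,\pm1\}$, extended by zero to $S$. Put $\delta_l=s_l-s_{l+1}$. Let $\mathcal F$ consist of the finite sums $\sum\delta_le_{l,i}\psi_{l,i}$ with $e_{l,i}\in\{0,\pm1\}$.

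Every such function oscillates by at most $2s_l$ on a dyadic interval of length $2^{-l}$. For $t>s_l$, a $t$-shattered set therefore has at most one point in each such interval, and $v(t)\le2^l$.

Let $2^L\le N<2^{L+1}$, and let $\nu$ be uniform on the multiples of $2^{-L-1}$. Apply Lemma 5.1 to the functions $\psi_{l,i}$ with $l\le L$, taking
$$u_{l,i}=(2^l/N)^{1/(1+2\zeta)},\qquad\lambda_{l,i}=\kappa(2^l/N)^a.$$
The first two conditions follow by summing geometric series, and the third from $\|\psi_{l,i}\|_{2,\nu}^2=2^{-l}$. By orthogonality we may take $\omega_{l,i}=2\delta_l\lambda_{l,i}2^{-l}$. Thus
$$N^a\mathcal R_N\ge c\sum_{l\le L}2^{al}\delta_l.$$
This tends to infinity, because $\sum_l2^{al}s_l\le C\sum_l2^{al}\delta_l$. ∎

*Proof of Proposition 3.5.* Here constants may depend on $\mathcal F$. First let $\Theta$ be independent of a Pareto norm $R$, and uniform on $2n$ points that are $t$-shattered with $t\ge cn^{-1/d}$. Since $\hat\sigma_N$ has at most $n$ atoms, (2.2) gives $\|\hat\sigma_N-\sigma\|_{\mathcal F}\ge cn^{-1/d}$.

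Next fix points $x,y$ separated by some $f\in\mathcal F$. Let $\Theta=x$ when $U\le1/(2m)$. Otherwise let $\Theta=y$ with probability $(2m)^{-\zeta}/2$, and $\Theta=x$ with the remaining probability. Then (2.1) holds with $\sigma=\delta_x$, and $\mathbf E\hat\sigma_N\{y\}\ge(2m)^{-\zeta}/4$.

The maximal risk is therefore at least $c\max(n^{-1/d},m^{-\zeta})$. Since $nm\le N$, this is at least $cN^{-\zeta/(1+d\zeta)}$. ∎

*Proof of Corollary 4.3.* Note that $1/p=1-a$ and $1<p<2$. We use the Maurey–Pisier theorem ([12], Chapter 9). It states that the following are equivalent:

- $E$ has stable type $p$;
- $E$ has Rademacher type $p'$ for some $p'>p$;
- $E$ does not contain almost isometric copies of $\ell_p^M$ for all $M$.

Suppose that $E$ has type $p'>p$. If $k$ unit vectors are $t$-shattered, (2.2) gives $\|\sum e_ix_i\|\ge tk$ for all signs, whence $tk=O(k^{1/p'})$. So $v(t)=O(t^{-p'/(p'-1)})$. As $p'/(p'-1)<1/a$, we have $\int v^a<\infty$, and Theorems 3.3 and 4.1 apply.

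Otherwise let $L=[\frac12\log_2N]$. Choose unit vectors $x_{l,i}$, $1\le l\le L$, $1\le i\le2^l$, such that $\|\sum z_{l,i}x_{l,i}\|\ge\frac12\|z\|_p$ for all $z$. Let $\nu$ give mass $1/(2L2^l)$ to each of $\pm x_{l,i}$, and take$$\psi_{l,i}=\mathbf 1_{\{x_{l,i}\}}-\mathbf 1_{\{-x_{l,i}\}},\qquad u_{l,i}=\Big(\frac{2^l}{NL}\Big)^{1/(1+2\zeta)},\qquad\lambda_{l,i}=\kappa L\Big(\frac{2^l}{NL}\Big)^a.$$
The supports are disjoint and $\|\psi_{l,i}\|_{1,\nu}=\|\psi_{l,i}\|_{2,\nu}^2=1/(L2^l)$. The conditions of Lemma 5.1 therefore hold for large $N$.

Changing $e_{l,i}$ changes the coefficient of $x_{l,i}$ in the mean of $\sigma_e$ by $2\lambda_{l,i}/(L2^l)$. The vector with entries $(L2^l)^{-a}$ has norm one in $\ell_{1/a}$, the dual of $\ell_p$. By Hölder's inequality we may take $\omega_{l,i}=\lambda_{l,i}(L2^l)^{-1-a}$. Then $\Omega=\kappa N^{-a}L^{1-2a}$, which proves the lower bound. ∎
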